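\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MaxD}{\mathrm{Max}}
\newcommand{\SumD}{\mathrm{Sum}}

\begin{document}

\title{Cost Sharing Public Project with Capped Release Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a binary public project that is funded by releasing it later to the
agents who pay less. Earlier work minimizes the delay in expectation or
relative to a benchmark. We ask what can be promised outright. A mechanism has
{\em cap} $d$ if, whenever the project is built, every agent receives it within
a fraction $d$ of its lifetime. We consider deterministic mechanisms that are
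strategy-proof, individually rational and exactly budget balanced, with
nonnegative payments and with valuations at most the project cost.

We first assume that the $n$ types are drawn i.i.d.\ from a positive Lipschitz
density. The optimal expected {\em maximum delay} vanishes if and only if
$d\sqrt n\to\infty$. The optimal expected {\em total delay} falls from at least
a power of $n$ to its uncapped limit as $d$ crosses a constant-factor window
around $\sqrt{\ln n/(n\ln\ln n)}$. Our mechanisms give different roles to
different agents, and this is necessary. For {\em anonymous} mechanisms, the
smallest constant cap that allows a vanishing expected maximum delay is exactly
$2/5$, and below it every agent has a veto.

We then drop the prior. For $0<d\le 1/3$, the largest number of free riders
that a mechanism can always tolerate is $nd^2$, up to rounding and a factor
$O(\ln(1/d))$. Anonymous mechanisms can fund, for every $n$, all profiles whose
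optimal deadline is below some positive constant if and only if $d\ge1/2$.
\end{abstract}

\section{Introduction}

In the public project problem, a group of agents decide whether to build
something that all of them can use, and how to split its cost. If the project
is {\bf nonexcludable}, then strategy-proofness, individual rationality and
budget balance leave little choice: the cost shares are fixed in advance, and
one refusal cancels the project~\cite{Ohseto,KS}. If the project is {\bf
excludable}, then the agents who refuse can be left out while the others carry
on~\cite{Moulin}. Guo, Goel, Wang, Yang and Babar~\cite{Guo} replaced exclusion
by {\bf delay}. The project is useful during the time interval $[0,1]$, and
agents who pay less receive it later. Their {\em single deadline mechanisms}
are asymptotically optimal for both the expected {\em max-delay} (the longest
wait) and the expected {\em sum-delay} (the total wait).

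In many applications a short average delay is not enough. Crowd funded security
information may be subject to a disclosure deadline, or may simply leak. A
funder may limit the embargo on a data set. In such cases the project is
excludable only for a while, and the mechanism must respect a {\bf cap} $d$: if
the project is built, then everyone has it by time $d$. The case $d=0$ is the
nonexcludable model, and $d=1$ is the model of~\cite{Guo}. This paper asks how
small the cap can be.

One might expect the single deadline mechanism with deadline $d$ to have cap
$d$. It does not when $d<1/2$. Its free riders wait until time $d$, but a payer
without whom the project would fail waits until time $1-d$. Serving such payers
earlier would raise the payments that strategy-proofness requires of them, and
the mechanism would collect more than the cost. A cap therefore limits the
payments from both sides. Agents who are not needed can be charged little, and
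agents who are needed must be charged a lot.

Our results concern deterministic, strategy-proof, individually rational and
exactly budget balanced mechanisms with nonnegative payments. As in~\cite{Guo},
the cost is $1$ and the valuations lie in $[0,1]$.

We first assume i.i.d.\ types with a positive Lipschitz density. We propose the
{\bf backup mechanism}, which splits the cost among some of the agents and
appoints others to stand in for them. Its expected max-delay vanishes when
$nd^2\to\infty$, and we prove that no mechanism achieves this otherwise. When
$nd^2\ge13\ln n/\ln\ln n$, backup mechanisms also approach the optimal expected
sum-delay of the uncapped model. The asymptotic guarantees of~\cite{Guo} thus
survive a cap of order $\sqrt{\ln n/(n\ln\ln n)}$, and this order is tight for
the sum-delay. The square root comes from exact budget balance: if surplus may
be discarded, then the project can be built with probability approaching $1$
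as soon as $nd\to\infty$. Anonymity is far more costly. Under any cap below
$2/5$, an anonymous mechanism gives every agent a veto, however many agents
there are. At cap $2/5$, a simple anonymous mechanism has expected max-delay
$O(1/n)$.

We next turn to prior-free guarantees. We propose the {\bf contingency plan
mechanism}, which for any fixed cap $d>0$ and large $n$ builds the project even
if an arbitrary set of $\Omega(n)$ agents have no value for it. For $d\le 1/3$,
the number of free riders it tolerates is optimal up to rounding and a factor
$O(\ln(1/d))$. Finally, if an anonymous mechanism must fund every profile with
a short {\em optimal deadline}, which is the benchmark of~\cite{Guo}, then the
smallest possible cap is exactly $1/2$.

\section{Related Research}

The release delay model was introduced by Guo, Yang and Babar~\cite{GYB} and
developed in~\cite{WG,Guo}. We take the model, the objectives and the uncapped
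lower bound on the sum-delay from~\cite{Guo}. Our mechanisms also borrow an
idea from the single deadline mechanisms, which is to treat an agent according
to whether the others could fund the project without her. To our knowledge, a
cap on the delay has not been studied before.

The closest results concern the nonexcludable case $d=0$. Ohseto~\cite{Ohseto}
showed that, under a minor technical assumption, every strategy-proof and
individually rational mechanism is then weakly dominated by a {\em unanimous
mechanism}, which builds if and only if all agents accept fixed cost shares.
Kuzmics and Steg~\cite{KS} proved a similar threshold characterization.
Proposition~\ref{prop:veto} extends the veto in these results to positive caps.
Wang {\em et al.}~\cite{Wang} showed that equal shares are unanimously accepted
with limiting probability $e^{-f(0)}$, where $f$ is the density of the types.
For all-or-nothing exclusion, the standard mechanism is Moulin's {\em serial
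cost sharing mechanism}~\cite{Moulin}, which was characterized by Deb and
Razzolini~\cite{DR}. It satisfies no cap below $1$.

Public goods with many agents have also been studied under Bayesian incentives
or budget balance in expectation~\cite{MP,Hellwig,Norman,XX}. In particular, Xi
and Xie~\cite{XX} found a $\sqrt n$ threshold for the {\em cost} of a
nonexcludable project. Their threshold comes from the central limit theorem.
Ours comes from a counting argument about ex post payments, and it appears in
the prior-free setting as well.

\section{Model Description}\label{sec:model}

There are $n\ge2$ agents and a project of cost $1$. Agent $i$ has a private
valuation $v_i\in[0,1]$. Given a type profile $v$, a deterministic mechanism
decides whether to build, and it gives agent $i$ a release time
$t_i(v)\in[0,1]$ and a payment $p_i(v)\ge0$. Her utility is $v_i(1-t_i)-p_i$.
For $0\le d<1$, we call the mechanism {\bf $d$-capped} if it satisfies all of
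the following constraints. The first three are those of~\cite{Guo}.

\begin{itemize}
\item Strategy-proofness: whatever the others report, a truthful report
maximizes an agent's utility.
\item Individual rationality: a truthful agent's utility is nonnegative.
\item Ex post budget balance: $\sum_ip_i=1$ if the project is built. Otherwise
$t_i=1$ and $p_i=0$ for all $i$.
\item Cap: if the project is built, then $t_i\le d$ for all $i$.
\end{itemize}

A $d$-capped mechanism is also $d'$-capped for $d\le d'<1$. A mechanism is {\em
anonymous} if permuting the reports permutes the release times and the payments
in the same way. We use $B$ to denote the set of profiles at which the project
is built. For a vector $v$ and a set of agents $S$, we write $|v|=\sum_iv_i$
and $v(S)=\sum_{i\in S}v_i$. Vectors are compared coordinatewise.

We recall the single deadline mechanism $M(d)$ of~\cite{Guo}, which satisfies
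the first three constraints. It finds the largest $k$ such that $k$ agents have
$dv_i\ge1/k$, and these agents pay $1/k$ each. If there is no such $k$, it does
not build. A non-payer waits until time $d$. A payer waits until time $1-d$ if
the project would not be built without her, and does not wait otherwise.

\begin{example}\label{ex:single}
Suppose that ten agents have value $1$ and the rest have value $0$. Under
$M(0.1)$, the free riders wait until $0.1$ and the ten payers wait until $0.9$.
Suppose we keep the building decisions but serve the payers by time $0.1$. Each
payer must then pay at least $0.9$, as otherwise an agent with value slightly
below $1$ would gain by reporting $1$. The total payment is at least $9$.
\end{example}

\section{Minimizing Expected Max-Delay and Sum-Delay under a Cap}
\label{sec:expected}

In this section, the types are drawn i.i.d.\ from a distribution with CDF $F$,
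whose density $f$ is positive and Lipschitz continuous on $[0,1]$. Let
$f_{\min}\le 1$ and $f_{\max}$ be its extreme values. We define, over
measurable $d$-capped mechanisms,
\[
\MaxD(n,d)=\inf E\big(\max_it_i\big),\qquad
\SumD(n,d)=\inf E\Big(\sum_it_i\Big).
\]
Both are nonincreasing in $d$. The optimal {\em delay versus payment ratio}
of~\cite{Guo} is
\[
r^*=\inf_{0<a<1}r(a),\qquad\text{where}\quad
r(a)=\frac{F(a)}{a(1-F(a))}\ge f_{\min}.
\]
Let $\mathit{Fail}$ be a mechanism's probability of not building. By
\cite[Proposition~5]{Guo}, the first three constraints imply that the expected
sum-delay is at least $r^*(1-\mathit{Fail})$. It is also at least
$n\cdot\mathit{Fail}$. Hence
\begin{equation}\label{eq:uncapped}
n\cdot\MaxD(n,d)\ \ge\ \SumD(n,d)\ \ge\ \frac{nr^*}{n+r^*}.
\end{equation}
Without a cap, the optimal expected sum-delay converges to
$r^*$~\cite[Propositions~5 and~6]{Guo}.

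\subsection{Unit Price Mechanisms}

All of our new mechanisms come from one family.

\begin{definition}[Unit Price Mechanisms]
A unit price mechanism is given by the cap $d$, a unit price $\theta_i\in(0,1]$
for every agent, and a family $\W$ of nonempty sets of agents that is closed
under taking supersets. Agent $i$ {\bf accepts} if $v_i\ge\theta_i$, and {\bf
declines} otherwise. For $S\in\W$, an agent $i\in S$ is {\bf pivotal} if
$S\setminus\{i\}\notin\W$. Let $\Piv(S)$ be the set of pivotal agents, and let
\[
\lambda(S)=\frac{1-(1-d)\,\theta(\Piv(S))}{\theta(S)}.
\]
Let $S$ be the set of accepting agents. The project is built if and only if
$S\in\W$. In that case:
\begin{itemize}
\item A pivotal agent has $t_i=d-\lambda(S)$ and $p_i=\theta_i(1-d+\lambda(S))$.
\item Any other accepting agent has $t_i=0$ and $p_i=\theta_i\lambda(S)$.
\item A declining agent has $t_i=\lambda(S\cup\{i\})$ and $p_i=0$.
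\end{itemize}
\end{definition}

\begin{proposition}\label{prop:unit}
A unit price mechanism is $d$-capped if every $S\in\W$ satisfies
\begin{align}
(1-d)\,\theta(\Piv(S))&\le1,\label{eq:C1}\\
\theta(\Piv(S))+d\,\theta(S\setminus\Piv(S))&\ge1.\label{eq:C2}
\end{align}
\end{proposition}

\begin{proof}
The two conditions say that $0\le\lambda(S)\le d$. So when the project is
built, all release times lie in $[0,d]$ and all payments are nonnegative. The
payments add up to $(1-d)\theta(\Piv(S))+\lambda(S)\theta(S)=1$.

Fix agent $i$, and let $T$ be the set of the other agents who accept. Declining
is free. Accepting advances her release time by some $\ell\ge0$ and costs
$\theta_i\ell$. Here $\ell=\lambda(T\cup\{i\})$ if $T\in\W$,
$\ell=1-d+\lambda(T\cup\{i\})$ if $T\notin\W$ and $T\cup\{i\}\in\W$, and
$\ell=0$ otherwise. It is therefore optimal to accept when $v_i\ge\theta_i$ and
to decline otherwise. This gives strategy-proofness and individual rationality.
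\end{proof}

\begin{example}\label{ex:pairs}
Let $d=1/3$, give everyone the price $3/4$, and split the agents into pairs.
Build if both members of some pair accept. If exactly one pair accepts, then
its members are the pivotal agents and $\lambda=0$. If several pairs accept,
then nobody is pivotal and $\lambda\le1/3$. The mechanism is $1/3$-capped.
\end{example}

For small $d$, condition~\eqref{eq:C1} requires the pivotal agents' prices to
total at most about $1$. Condition~\eqref{eq:C2} requires that whenever an
agent stops being pivotal, accepting agents with about $1/d$ times her price
make up for it. The next mechanism arranges this directly.

\begin{definition}[Backup Mechanism]
Let $g=\lfloor n/12\rfloor$ and $L=\lfloor gd^2\rfloor$, and assume $L\ge1$.
Fix $a\in(0,1)$. We form $g$ disjoint teams. A team consists of one {\bf
sponsor} with price $1/g$ and five {\bf backups} with price $b=1/(gd)$. The
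other $n-6g$ agents are {\bf outsiders} with price $a$. The backup mechanism is
the unit price mechanism that builds if and only if every team has an accepting
member and at most $L$ sponsors decline.
\end{definition}

Since $L\ge1$, we have $d\ge g^{-1/2}$, and so $b\le g^{-1/2}\le1$.

\begin{proposition}\label{prop:backup}
The backup mechanism is $d$-capped. Its expected max-delay is at most
$f_{\max}^L/L!+O(1/n)$, and its expected sum-delay is at most
$r(a)+nf_{\max}^L/L!+O(n^{-1/3})$. The hidden constants depend only on $f$ and
$a$.
\end{proposition}

\begin{proof}
Let $S\in\W$. Outsiders are never pivotal. A backup is pivotal only if she is
the only accepting member of her team, so at most $L$ backups are pivotal. Thus
$\theta(\Piv(S))\le1+Lb\le1+d$, which gives~\eqref{eq:C1}. Every team
contributes at least $1/g$ to the left side of~\eqref{eq:C2}: an accepting
backup contributes at least $db=1/g$, and if no backup accepts then the sponsor
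is pivotal. So the mechanism is $d$-capped.

Let $n'=n-6g\ge n/2$ and $q=1-F(a)$, and let $n$ be large. We consider three
bad events.
\begin{itemize}
\item At least $L$ sponsors decline. The probability is at most
$\binom gL(f_{\max}/g)^L\le f_{\max}^L/L!$.
\item Some team has at most one accepting member. The probability is at most
\[
g\Big((f_{\max}b)^5+5\,\frac{f_{\max}}{g}(f_{\max}b)^4\Big)=O(n^{-3/2}).
\]
\item Fewer than $qn'-n^{2/3}$ outsiders accept. By Hoeffding's inequality, the
probability is at most $e^{-2n^{1/3}}$.
\end{itemize}
If no bad event occurs, then the project is built and nobody is pivotal.
Accepting agents do not wait, and a declining agent waits at most
\[
\frac1{\theta(S)}\le\frac1{a(qn'-n^{2/3})}=\frac{1+O(n^{-1/3})}{aqn'}.
\]
The expected number of declining agents is at most
$n'F(a)+f_{\max}(1+5gb)=n'F(a)+O(\sqrt n)$. The product of these two bounds is
$r(a)+O(n^{-1/3})$. If a bad event occurs, then the max-delay is at most $1$
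and the sum-delay is at most $n$. Both claims follow.
\end{proof}

\subsection{Restrictions Imposed by the Cap}

We now consider an arbitrary $d$-capped mechanism. The lemmas in this
subsection do not involve the prior.

\begin{lemma}\label{lem:pay}
If $v\in B$ and $u\ge v$, then $u\in B$. Moreover, let $v\in B$ and
$0\le z\le v_i$.
\begin{enumerate}
\item[(a)] If $(z,v_{-i})\in B$, then $p_i(v)\le(1-d)z+(d-t_i(v))\,v_i$.
\item[(b)] If $(z,v_{-i})\notin B$, then $p_i(v)\ge(1-d)z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding the strategy-proofness inequalities of two types shows that $t_i$ is
nonincreasing in $v_i$. As $d<1$, the project is built if and only if $t_i<1$.
So raising any one value keeps a profile in $B$.

For (a), let $t'\le d$ and $p'$ be agent $i$'s outcome when she reports $z$.
Individual rationality gives $p'\le z(1-t')$. Strategy-proofness then gives
\[
v_i(1-t_i(v))-p_i(v)\ge v_i(1-t')-p'\ge(v_i-z)(1-d),
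\]
which rearranges to (a). For (b), type $z$ has utility $0$ and cannot gain by
reporting $v_i$. So $p_i(v)\ge z(1-t_i(v))\ge(1-d)z$.
\end{proof}

Let $\sigma=1/(1-d)$. We call a profile $m$ {\bf lean} if it lies in the
closure of $B$ and $|m|\le\sigma$. The next lemma is the only place where we
use that the mechanism cannot collect more than the cost.

\begin{lemma}\label{lem:lean}
For every $v\in B$, we have $\inf\{|u|:u\in B,\ u\le v\}\le\sigma$. In
particular, there is a lean profile $m\le v$.
\end{lemma}

\begin{proof}
Let $s$ be the infimum. Given $\epsilon>0$, take $u\in B$ with $u\le v$ and
$|u|<s+\epsilon$. If $u_i\ge\epsilon$, then lowering $u_i$ by $\epsilon$ takes
the profile out of $B$. So $p_i(u)\ge(1-d)(u_i-\epsilon)$ by
Lemma~\ref{lem:pay}(b). If $u_i<\epsilon$, the same bound holds because
$p_i\ge0$. Summing gives $1\ge(1-d)(s-n\epsilon)$, so $s\le\sigma$. Any limit
point of a minimizing sequence is lean.
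\end{proof}

For $d<1/2$, we define
\[
\delta=\frac{d}{(1-d)(1-2d)},\qquad
V(N,d)=\frac{(1-2d)^2-(N-1)d^2}{(1-d)^2(1-2d)}.
\]

\begin{lemma}\label{lem:join}
Let $m^1,\dots,m^N$ lie in the closure of $B$. Let $\underline m$ and
$\overline m$ be their coordinatewise minimum and maximum. Then
\begin{equation}\label{eq:join}
1\le(1-d)|\underline m|+d|\overline m|.
\end{equation}
If moreover $d<1/2$ and the $m^j$ are lean, then
$|\overline m|\le|m^1|+(N-1)\delta$ and $|\underline m|\ge V(N,d)$.
\end{lemma}

\begin{proof}
By continuity, it suffices to prove~\eqref{eq:join} when all $m^j$ are in $B$.
For each $i$, the profile $(\underline m_i,\overline m_{-i})$ dominates some
$m^j$, so it is in $B$. Lemma~\ref{lem:pay}(a) gives
$p_i(\overline m)\le(1-d)\underline m_i+d\overline m_i$, and we sum over $i$.

Now let the $m^j$ be lean, and let $e_j=\sum_i\max\{m^j_i-m^1_i,0\}$. The
coordinatewise maximum of $m^1$ and $m^j$ has sum $|m^1|+e_j$, and their
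minimum has sum $|m^j|-e_j$. Applying~\eqref{eq:join} to this pair gives
$1\le\sigma-(1-2d)e_j$, that is, $e_j\le\delta$. Hence
$|\overline m|\le|m^1|+\sum_{j\ge2}e_j\le|m^1|+(N-1)\delta$. Finally,
\eqref{eq:join} gives
$(1-d)|\underline m|\ge1-d\sigma-(N-1)d\delta=(1-d)V(N,d)$.
\end{proof}

The lemma explains the quantity $nd^2$. Replacing an agent adds at most about
$d$ to a lean profile. A profile at which everyone can be replaced must have
total value at least $1/d$. So about $1/d^2$ replacements are needed.

\begin{proposition}\label{prop:veto}
Let $d<1/2$. For every $d$-capped mechanism with $B\neq\emptyset$, there is a
vector $c\in[0,1]^n$ with $|c|\ge V(n,d)$ such that the project is built only
if $v_i\ge c_i$ for all $i$.
\end{proposition}

\begin{proof}
Let $c_i=\inf\{v_i:v\in B\}$. Given $\epsilon>0$, Lemma~\ref{lem:lean} provides
for each $i$ a lean profile $m^i$ with $m^i_i\le c_i+\epsilon$. By
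Lemma~\ref{lem:join}, $V(n,d)\le|\underline m|\le|c|+n\epsilon$.
\end{proof}

In particular, some agent has a veto whenever $d<1/(2+\sqrt{n-1})$. If
$nd^2\to0$, then $V(n,d)\to1$. By lowering $c$, or by raising it by $o(1)$ in
total, we then obtain a cost share vector. So no $d$-capped mechanism builds
with a probability that exceeds that of the best unanimous mechanism by more
than $o(1)$.

\subsection{Max-Delay and Sum-Delay: Asymptotic Thresholds}

\begin{theorem}\label{thm:main}
Let the cap $d\in[0,1)$ depend on $n$, and let $n$ approach infinity.
\begin{enumerate}
\item $\MaxD(n,d)\to0$ if and only if $nd^2\to\infty$.
\item If $nd^2\ge13\ln n/\ln\ln n$, then $\SumD(n,d)\to r^*$ and
$\MaxD(n,d)=\Theta(1/n)$.
\item If $nd^2\le\frac1{11}\ln n/\ln\ln n$, then $\SumD(n,d)\ge n^{1/11-o(1)}$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} by combining Proposition~\ref{prop:backup} with
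the following lower bound. It applies even when no single agent has a veto.

\begin{proposition}\label{prop:lower}
Let $0<d\le1/20$ and $K=\lceil10nd^2\rceil$. Every $d$-capped mechanism has
\[
\mathit{Fail}\ge\Big(\frac{f_{\min}}{64K}\Big)^{K}.
\]
\end{proposition}

\begin{proof}
We may assume $B\ne\emptyset$. Fix a lean profile $c$. We refer to $c(Z)$ as
the weight of a set $Z$. By~\eqref{eq:join} with $N=1$, we have $|c|\ge1$. So
$A=\{i:c_i\ge\frac1{2n}\}$ has weight at least $1/2$.

We first find many agents who cannot be replaced in large groups. Let
$\tau=5d^2$. We call $Z\subseteq A$ {\em removable} if $c(Z)\ge\tau$ and some
$v\in B$ has $v_i\le c_i/2$ for all $i\in Z$. Let $Z_1,\dots,Z_N$ be a maximal
collection of pairwise disjoint removable sets, possibly empty, and let $U$ be
their union. Then $N\le c(U)/\tau$. By Lemma~\ref{lem:lean}, there are lean
profiles $m^j$ with $m^j_i\le c_i/2$ for $i\in Z_j$. Lemma~\ref{lem:join},
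applied to $c,m^1,\dots,m^N$, gives
\[
1\le(1-d)\Big(|c|-\frac{c(U)}2\Big)+d\big(|c|+N\delta\big)
\le\sigma-c(U)\Big(\frac{1-d}2-\frac1{5(1-d)(1-2d)}\Big).
\]
For $d\le1/20$, the last bracket is at least $0.24$ and $\sigma-1\le1/19$.
Hence $c(U)\le1/4$, and $A'=A\setminus U$ has weight at least $1/4$.

We say that $i\in A'$ {\em drops} if $v_i\le c_i/2$. These events are
independent, and agent $i$ drops with probability at least $f_{\min}c_i/2$. If
the dropping agents have weight at least $\tau$, then the project is not built,
as otherwise they would form a removable set disjoint from $U$. It remains to
bound the probability of this event. We call $i\in A'$ {\em large} if
$c_i\ge\frac1{16K}$, and {\em small} otherwise.

Suppose that the large agents have weight at least $1/8$. Choose $K$ of them,
or all of them if there are fewer. The chosen agents have weight at least
$1/16\ge\tau$, and they all drop with probability at least
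$(f_{\min}/(32K))^K$.

Otherwise, the small agents have weight at least $1/8$. We can greedily form
$K$ disjoint groups of small agents, each with weight in
$[\frac1{16K},\frac1{8K})$. A group contains a dropping agent with probability
at least $1-e^{-f_{\min}/(32K)}\ge f_{\min}/(64K)$. If every group does, then
the dropping agents have weight at least $\frac K{2n}\ge\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $nd^2\to\infty$, then $L\to\infty$, and Proposition~\ref{prop:backup} gives
$\MaxD(n,d)\to0$. Otherwise, there is a constant $\gamma>0$ with
$d\le\sqrt{\gamma/n}$ for infinitely many $n$. For the large ones among these
$n$, Proposition~\ref{prop:lower} with cap $\sqrt{\gamma/n}$ bounds
$\mathit{Fail}$ below by a positive constant. The expected max-delay is at
least $\mathit{Fail}$. This proves the first part.

For the other two parts, we may assume by monotonicity in $d$ that the stated
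bounds on $nd^2$ hold with equality. In the second part,
$L=(\frac{13}{12}-o(1))\ln n/\ln\ln n$, so $f_{\max}^L/L!=n^{-13/12+o(1)}$.
Proposition~\ref{prop:backup} gives $\MaxD(n,d)=O(1/n)$, and
$\limsup\SumD(n,d)\le r(a)$ for every $a$. The matching lower bounds are
in~\eqref{eq:uncapped}, which holds for every cap. In the third part,
$K=(\frac{10}{11}+o(1))\ln n/\ln\ln n$, so
$\mathit{Fail}\ge n^{-10/11-o(1)}$. The expected sum-delay is at least
$n\cdot\mathit{Fail}$.
\end{proof}

By averaging, these lower bounds also hold for lotteries over $d$-capped
mechanisms. They do depend on the budget being balanced exactly.

\begin{proposition}\label{prop:surplus}
Suppose that $\sum_ip_i=1$ is relaxed to $\sum_ip_i\ge1$. If $nd\to\infty$,
then an anonymous mechanism with cap $d$ builds with probability approaching
$1$. If $nd\le1/2$, then every mechanism with cap $d$ builds with probability
at most $e^{-f_{\min}/2}$.
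\end{proposition}

\begin{proof}
Take all prices equal to $1/2$, build when at least $2/d$ agents accept, and
replace $\lambda(S)$ by $d$. The incentive argument of
Proposition~\ref{prop:unit} is unchanged, and every accepting agent pays at
least $d/2$. The first claim follows from the law of large numbers.

For the second claim, let $c_i=\inf\{v_i:v\in B\}$. The proof
of~\eqref{eq:join} only uses $\sum_ip_i\ge1$. Applying it to profiles that
nearly attain the $c_i$, and using $|\overline m|\le n$, we get
$1\le|c|+nd$. So $|c|\ge1/2$, and the probability of building is at most
$\prod_i(1-f_{\min}c_i)\le e^{-f_{\min}/2}$.
\end{proof}

\subsection{Anonymous Mechanisms}

The backup mechanism treats agents differently even though their types are
identically distributed. We now show that this cannot be avoided. Even the cap
$1/3$ of Example~\ref{ex:pairs} forces an anonymous mechanism to give every
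agent a veto.

\begin{theorem}\label{thm:anon}
There is an anonymous $2/5$-capped mechanism with expected max-delay $O(1/n)$.
If $d<2/5$, then an anonymous $d$-capped mechanism builds only if every agent
has
\[
v_i\ge\frac{1-5d/2}{n}.
\]
Hence, for fixed $d<2/5$, its expected max-delay is at least
$1-e^{-f(0)(1-5d/2)}-o(1)$.
\end{theorem}

The reason is that under anonymity, one extra agent can stand in for every
other agent at once.

\begin{lemma}\label{lem:anon}
Consider an anonymous $d$-capped mechanism and a profile $m\in B$ with
$m_1\ge\dots\ge m_n$. Let $h=m_1$ and $\eta=m_n$. Let $w$ be obtained from $m$
by raising agent $n$'s value to $h$. For every profile $u\ge w$ and every $i$,
\begin{equation}\label{eq:anonpay}
p_i(u)\le\eta+(d-t_i(u))\,u_i.
\end{equation}
In particular,
\begin{equation}\label{eq:anonsum}
1\le n\eta+d(|m|+h).
\end{equation}
\end{lemma}

\begin{proof}
The profile $(\eta,u_{-i})$ dominates the profile obtained from $m$ by swapping
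agents $i$ and $n$. So it is in $B$, and Lemma~\ref{lem:pay}(a)
gives~\eqref{eq:anonpay}. Summing~\eqref{eq:anonpay} at $u=w$
gives~\eqref{eq:anonsum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
For $d=2/5$, we take the unit price mechanism in which all prices are $5/6$ and
the project is built when at least two agents accept. If exactly two accept,
then both are pivotal and $\lambda=0$. If $k\ge3$ accept, then nobody is
pivotal and $\lambda=6/(5k)\le2/5$. So the mechanism is anonymous and
$2/5$-capped. Except with exponentially small probability, $k=\Omega(n)$ and
the max-delay is $O(1/n)$.

Now let $d<2/5$ and $v\in B$. Since $\sigma<5/3$, Lemma~\ref{lem:lean} gives
$m\in B$ with $m\le v$ and $|m|\le5/3$. We relabel the agents so that $m$ is
sorted, and we use the notation of Lemma~\ref{lem:anon}. It suffices to show
that $n\eta\ge1-5d/2$. Suppose on the contrary that
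\begin{equation}\label{eq:contra}
1-n\eta>5d/2.
\end{equation}
Then~\eqref{eq:anonsum} forces $h>5/6$. Let $R=m_2+\dots+m_{n-1}\le5/3-h$.

Fix $j\in\{2,\dots,n-1\}$ and let $y_j=d-t_j(w)$. By~\eqref{eq:anonpay},
$p_j(w)\le\eta+y_jm_j$. Let $w^j$ be obtained from $w$ by raising agent $j$'s
value to $h$. At $w^j$, agent $j$ cannot gain by reporting $m_j$, so
\[
p_j(w^j)\le p_j(w)+h\,t_j(w)\le\eta+dh-(h-m_j)y_j.
\]
By anonymity, agents $1$, $j$ and $n$ pay the same amount at $w^j$. Any other
agent $l$ pays at most $\eta+dm_l$ by~\eqref{eq:anonpay}. Budget balance at
$w^j$ gives
\[
1\le n\eta+3dh-3(h-m_j)y_j+d(R-m_j).
\]
Using~\eqref{eq:contra} and $R\le5/3-h$, we get
\[
3(h-m_j)y_j\le d\big((h-m_j)+(h-5/6)\big).
\]
Since $h-m_j\ge h-R\ge2(h-5/6)>0$, it follows that $y_j\le d/2$.

Budget balance at $w$, together with $h\le1$, now gives
\[
1-n\eta\le2dh+\frac d2R\le d\Big(\frac{3h}2+\frac56\Big)\le\frac{7d}3.
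\]
This contradicts~\eqref{eq:contra}. Finally, the probability that all $n$
values are at least $(1-5d/2)/n$ converges to $e^{-f(0)(1-5d/2)}$.
\end{proof}

\section{Worst-Case Funding Guarantees under a Cap}\label{sec:priorfree}

In this section there is no prior. The cap already bounds the delay whenever
the project is built, so we ask on which profiles the project can be guaranteed
to be built. We begin with profiles that contain free riders.

\begin{definition}
A mechanism {\bf tolerates $s$ free riders} if it builds whenever at most $s$
agents have value $0$ and all the others have value $1$. Let $T(n,d)$ be the
largest $s$ that is tolerated by some $d$-capped mechanism.
\end{definition}

By Theorem~\ref{thm:anon}, an anonymous mechanism with a cap below $2/5$ cannot
tolerate even one free rider. The backup mechanism fails when six free riders
form a team. Much more is possible.

\begin{theorem}\label{thm:tolerate}
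For $0<d<1/2$,
\[
\Big\lfloor\frac{nd^2}{200\ln(8/d)}\Big\rfloor\ \le\ T(n,d)\ <\
\frac{nd^2}{(1-2d)^2}.
\]
\end{theorem}

For the lower bound, every small set of sponsors needs many possible
replacements. At the same time, \eqref{eq:C2} forbids a small set of backups
from being able to replace many sponsors. The following mechanism meets both
needs by calling on backups only in large groups.

\vspace{.1in}
\noindent\framebox{\parbox{0.97\textwidth}{
\begin{center}\textbf{Contingency Plan Mechanism}\end{center}
\begin{itemize}
\item Let $g=\lfloor n/2\rfloor$ and $k=\lfloor gd^2/8\rfloor$. There is a set
$P$ of $g$ sponsors with price $1/g$, and a set $Q$ of $g$ backups with price
$b=8/(gd)$. If $n$ is odd, the remaining agent has price $1$.
\item A {\em plan} is a pair $(Z,H)$ of $k$-element sets $Z\subseteq P$ and
$H\subseteq Q$. A list of plans is fixed in advance.
\item A plan is {\em usable} if all agents in $(P\setminus Z)\cup H$ accept.
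\item We run the unit price mechanism that builds if and only if some listed
plan is usable.
\end{itemize}}}
\vspace{.1in}

\begin{proof}[Proof of Theorem~\ref{thm:tolerate}]
We start with the upper bound. Suppose that $s\ge1$ free riders are tolerated.
Split the agents into $N=\lceil n/s\rceil$ blocks of size at most $s$. By
Lemma~\ref{lem:lean}, for every block there is a lean profile that is zero on
it. These profiles have coordinatewise minimum $0$, so $V(N,d)\le0$ by
Lemma~\ref{lem:join}. Hence $n/s>N-1\ge(1-2d)^2/d^2$.

For the lower bound, let $s$ be the left side in the theorem. We may assume
$s\ge1$, since a unanimous mechanism tolerates $0$ free riders. Then
$nd^2\ge200$. As $g\ge n/3$, we have $k\ge1$ and
$k\ge gd^2/16\ge nd^2/48$. So $128\le4g/k\le64/d^2$, and
\begin{equation}\label{eq:s}
1\le s\le\frac{k}{2\ln(4g/k)}.
\end{equation}
It follows that $k\ge10$, $s\le k/2$ and $\ln(4g/k)\le k/2$. Also $kb\le d$, so
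$b\le1$.

We claim that some list of plans has the following two properties.
\begin{enumerate}
\item[(i)] For $1\le t\le\lceil g/k\rceil$, the sets $H$ of any $t$ plans in
the list together contain more than $kt/8$ backups.
\item[(ii)] For every set $Y$ of $s$ agents, some plan has $Y\cap P\subseteq Z$
and $Y\cap H=\emptyset$.
\end{enumerate}
We draw $M=\lceil e^k\rceil$ plans, with all sets chosen uniformly and
independently.

Property (i) is an expansion property, and we use the standard union bound for
random expanders (see~\cite{HLW}). Let $x=\lfloor kt/8\rfloor$. A failure is
possible only if $x\ge1$. Since $kt\le g+k\le33g/32$, we have $x/g\le1/7$. The
probability that some $t$ of the sets $H$ lie within a common set of $x$
backups is at most
\[
M^t\binom gx\Big(\frac xg\Big)^{kt}
\le M^te^x\Big(\frac xg\Big)^{kt-x}
\le\big(Me^{k/8}7^{-7k/8}\big)^t
\le\big(2e^{-k/2}\big)^t\le4^{-t}.
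\]
So (i) fails with probability at most $1/3$.

For (ii), fix $Y$. One plan has $Y\cap P\subseteq Z$ with probability at least
$((k-s)/g)^s\ge(k/(2g))^s$. It has $Y\cap H=\emptyset$ with probability at
least $(1-k/(g-s))^s\ge2^{-s}$. By~\eqref{eq:s}, the product is at least
$e^{-k/2}$. So no plan suits $Y$ with probability at most $\exp(-e^{k/2})$. The
number of sets $Y$ is at most
\[
\binom nk\le\Big(\frac{3eg}k\Big)^k\le\exp\big(k(k/2+1)\big).
\]
For $k\ge10$, we have $e^{k/2}\ge k(k/2+1)+2$. So (ii) fails with probability
at most $e^{-2}$, and the claim follows.

We fix such a list. By (ii), the contingency plan mechanism builds whenever at
most $s$ agents decline. It remains to verify Proposition~\ref{prop:unit}. Let
$S$ be an accepting set at which exactly $t\ge1$ plans of the list are usable.
For any one of them, $\Piv(S)\subseteq(P\setminus Z)\cup H$. Thus
$\theta(\Piv(S))\le1+kb\le1+d$, which gives~\eqref{eq:C1}. A sponsor who lies
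in none of the $t$ sets $Z$ is pivotal. So the sponsors contribute at least
$1-\min\{kt,g\}/g$ to the left side of~\eqref{eq:C2}. By (i), at least
$\min\{kt,g\}/8$ backups accept, and each contributes at least $db=8/g$. The
total is at least $1$.
\end{proof}

The remaining agents need not have value $1$. When $s\ge1$, the mechanism above
builds whenever at most $s$ agents have value below $24/(nd)$.

A more demanding guarantee uses the benchmark of~\cite{Guo}. The {\bf optimal
deadline} of a profile is
\[
D(v)=\min\Big\{1,\ \min_k\frac1{k\,v_{(k)}}\Big\},
\]
where $v_{(k)}$ is the $k$-th highest value. When it is below $1$, it is the
shortest period for which some group of agents would split the cost equally. We
would like to build whenever this period is short, regardless of the number of
agents.

\begin{theorem}\label{thm:half}
Fix $d,D_0\in(0,1)$. The following are equivalent.
\begin{itemize}
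\item For every $n$, some anonymous $d$-capped mechanism builds whenever
$D(v)\le D_0$.
\item $d\ge1/2$ and $D_0\le d$.
\end{itemize}
\end{theorem}

\begin{proof}
The single deadline mechanism $M(d)$ is anonymous, and it builds exactly when
$D(v)\le d$. Its release times are then $0$, $d$ or $1-d$, so it is $d$-capped
for $d\ge1/2$.

Conversely, consider such a mechanism for large $n$, and let
$z=1/((n-1)D_0)\le1$. Every profile with $n-1$ values equal to $z$ and one
value equal to $0$ is in $B$. Applying~\eqref{eq:join} to these $n$ profiles
gives $1\le dnz$. Letting $n\to\infty$, we get $D_0\le d$. Next, by
Lemma~\ref{lem:lean}, one of these profiles dominates some $m\in B$ with
$|m|\le\sigma+z$. The smallest value in $m$ is $0$ and the largest is at most
$z$. So~\eqref{eq:anonsum} gives $1\le d(\sigma+2z)$. Letting $n\to\infty$, we
get $d\sigma\ge1$, which means $d\ge1/2$.
\end{proof}

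Thus the long waits in Example~\ref{ex:single} cannot be designed away. An
anonymous mechanism that funds the same profiles as $M(0.1)$ must, for large
$n$, sometimes keep an agent waiting for at least about half of the project's
lifetime.

\section{Conclusion and Future Work}

We studied public projects that must reach every agent by time $d$ once they
are built. With i.i.d.\ types from a positive Lipschitz density, the caps that
allow the project to be built with probability approaching $1$ begin at order
$1/n$ if surplus may be discarded, just above order $1/\sqrt n$ if the budget
must balance exactly, and at $2/5$ if the mechanism must also be anonymous.
Without a prior, every fixed positive cap allows a linear number of free
riders, while an anonymous guarantee in terms of the optimal deadline requires
a cap of $1/2$.

Several gaps remain. We have not determined the constant in the sum-delay
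threshold, and we do not know whether the logarithm in
Theorem~\ref{thm:tolerate} is needed. We also do not know whether anonymity is
needed in Theorem~\ref{thm:half}. Without it, no such guarantee exists for
$d<1/3$, because then $V(2,d)>0$ and two disjoint groups cannot each fund the
project. The range $1/3\le d<1/2$ is open. Finally, our lower bounds do not
cover mechanisms that pay rebates, or randomized mechanisms that are
strategy-proof only in expectation.

\end{document}
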